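# Learning Term Rewriting Systems without Entailment Tests on the Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from entailment, an unknown term rewriting system must be identified from information about which terms rewrite to which. Arimura, Sakamoto and Arikawa showed that terminating systems are exactly learnable with equivalence queries and request for hint queries. We give a short, self-contained proof of their theorem. We keep their main loop, but consult the hypothesis only by pattern matching and never decide what it entails. We also show that their printed bounds need two corrections, and we prove the theorem with these corrections.

## 1 Introduction

This paper concerns the exact learning of *term rewriting systems*, which are finite sets of rules such as

$$
\left\{\begin{array}{lcl} add(0,y)&\Rightarrow& y,\\ add(succ(x),y)&\Rightarrow& succ(add(x,y))\end{array}\right\}.
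$$

The learner may propose a system and receive a counterexample [2]. It may also ask whether one term rewrites to another and receive an intermediate term as a *hint*, a kind of query due to Angluin [1].

The main theorem of Arimura, Sakamoto and Arikawa [4, Theorem 1] says that their algorithm *EntLearn* identifies every terminating system with $O(mn)$ equivalence queries and $O(mn\max(n,l))$ request for hint queries. Here $m$ is the number of rules, $n$ bounds the size of the counterexamples, and $l$ bounds the length of their derivations. The algorithm descends from learners for monotone DNF [10] and for unions of tree patterns [3]. A second result of [4], on linear tree translations, was challenged in [6] and plays no part here.

The proof in [4] turns each counterexample into an instance of a target rule that the hypothesis does not *entail*. It does so by alternating two operations, one that shortens derivations and one that descends into subterms. Both require deciding reachability in the hypothesis, for which no procedure is given. Moreover, each can increase the quantity that the other decreases. Convergence is then derived from an order on rewriting systems and two lemmas on its chains, which are stated without proof.

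Our observation is that it suffices to find an instance that the hypothesis does not *subsume*, and that this is easy. We unfold the counterexample completely into single steps and take a step that the hypothesis cannot make. This removes the reachability tests, the alternation and its termination measure, and the closure characterization of entailment. A direct count then replaces the order on systems and its chain lemmas.

The remaining ingredients are classical, and we prove them all. Least generalizations are due to Plotkin [7] and Reynolds [8], and we use Huet's recursive form [5]. The weight in Lemma 3 is Reynolds' measure [8]. The bound on the number of hypothesis rules is the conservativeness idea of [3, 4]. Searching a derivation for one uncovered step is in the spirit of Shapiro's program diagnosis [9].

Read literally, the bounds printed in [4] are false, and our statement differs from them in two respects. First, $n$ must bound the hints as well as the counterexamples. Second, the main loop makes up to $m$ subsumption queries per round, which the printed count omits. We also make explicit that the running time depends on $l$, as [4] notes after its theorem.

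Section 2 fixes notation, and Section 3 contains the whole proof. Section 4, which the proof does not use, shows that both corrections are necessary for the algorithm of [4].

## 2 Preliminaries

### 2.1 First-order terms

Terms are built from variables and a finite signature. The *size* of a term is its number of positions. We write $t/\pi$ for the subterm of $t$ at position $\pi$, and $t[u]_\pi$ for the result of replacing that subterm by $u$. An *equation* $s\Rightarrow t$ is an ordered pair of terms. We treat it as a term whose root is a new binary symbol $\Rightarrow$.

We say that $C$ *subsumes* $D$, written $C\succeq D$, if $C\theta=D$ for some substitution $\theta$. This relation is transitive and is decidable in polynomial time by matching. If $C\succeq D$, then $C$ is no larger than $D$. For a set $H$, we write $H\succeq D$ if some member of $H$ subsumes $D$.

### 2.2 Rewriting systems

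A *rule* is an equation in which every variable of the right side occurs on the left. Every instance of a rule is a rule. A *rewriting system* is a finite set of rules.

**Definition 1.** A *window* of $s\Rightarrow t$ is an equation $s/\pi\Rightarrow t/\pi$, where $\pi$ is a position of both terms and $t=s[t/\pi]_\pi$. For a rewriting system $H$, we write $s\to_H t$, and call this an *$H$-step*, if $H$ subsumes some window of $s\Rightarrow t$.

This is the usual definition of a rewriting step. A *derivation* for $s\Rightarrow t$ is a sequence $s=t_0\to_H\cdots\to_H t_k=t$, and its *length* is $k\ge 0$. The equations that have derivations are *entailed* by $H$, and they form the set $\mathbf M(H)$.

A system is *terminating* if it admits no infinite sequence of steps. Each term has finitely many successors, so by König's lemma the derivations from a given term in a terminating system have bounded length.

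### 2.3 The learning model

The target is a terminating system $H_*$ with $m$ rules. The learner must output a system $H$ with $\mathbf M(H)=\mathbf M(H_*)$.

**Definition 2.** An *equivalence query* $EQ(H)$ returns "yes" if $\mathbf M(H)=\mathbf M(H_*)$. Otherwise it returns a *counterexample* from the symmetric difference of these sets.

**Definition 3.** A *request for hint query* $RQ(s\Rightarrow t)$ reports whether $s\Rightarrow t$ is subsumed by $H_*$, entailed but not subsumed, or not entailed. In the second case it also returns a *hint*, if one exists. A hint is a term other than $s$ and $t$ in some $H_*$-derivation for $s\Rightarrow t$.

A *subsumption query* $SQ(C)$ asks whether $H_*\succeq C$. One call of $RQ(C)$ answers it.

At any point of a run, $n$ denotes the largest size of a counterexample or hint received so far. Likewise, $l$ denotes the greatest length of an $H_*$-derivation for a counterexample received so far.

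## 3 Learning algorithm with request for hint queries

### 3.1 The learning algorithm

Fig. 1 shows the main loop of [4] together with our procedure *Missing*. The hypothesis is kept as a list, whose members we call *entries*. A *round* is one pass through the main loop. The operation $lg$ is defined in Section 3.2.

```
Algorithm EntLearn;
  H := the empty list;
  while EQ(H) returns a counterexample E do
    D := Missing(E, H);
    if SQ(lg(C, D)) = "yes" for some entry C of H then
      replace one such C by lg(C, D);
    else
      append D to H;
  return H;

Procedure Missing((s ⇒ t), H);
  L := the list (s, t);
  while L has an adjacent pair p, q not yet queried do
    if RQ(p ⇒ q) returns a hint u then insert u between p and q;
  choose an adjacent pair p, q of L that is not an H-step;
  return a window D of p ⇒ q with SQ(D) = "yes";
```

**Fig. 1.** The learning algorithm for terminating rewriting systems.

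### 3.2 Finding and generalizing rule instances

**Lemma 1.** *Let $E\in\mathbf M(H_*)\setminus\mathbf M(H)$ be a counterexample. With fewer than $2l+n$ queries, $Missing(E,H)$ returns an equation $D$ of size at most $2n+1$ such that $H_*\succeq D$ and $H\not\succeq D$.*

*Proof.* Adjacent terms $p,q$ of $L$ are always distinct and satisfy $(p\Rightarrow q)\in\mathbf M(H_*)$. This holds initially by the assumption on $E$, and inserting a hint preserves it. If $L$ has $k$ adjacent pairs, joining their derivations gives a derivation for $E$ of length at least $k$. Hence $k\le l$, and the loop stops after at most $l-1$ queries with a hint and $l$ without.

Now every adjacent pair is an $H_*$-step. Indeed, it received no hint, so either it is subsumed by $H_*$, or its shortest derivation contains no third term. Some adjacent pair is not an $H$-step, because $E\notin\mathbf M(H)$. By Definition 1, $H_*$ subsumes one of the windows of this pair and $H$ subsumes none. There are at most $n$ windows to try, each of size at most $2n+1$. □

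To define $lg$, take a distinct variable $z_{s,t}$ for each pair of terms, and put

$$
lg(s,t)=\begin{cases} f(lg(s_1,t_1),\dots,lg(s_k,t_k)) & \text{if } s=f(s_1,\dots,s_k),\ t=f(t_1,\dots,t_k),\ k\ge0,\\ z_{s,t}&\text{otherwise.}\end{cases}
$$

This is computable in polynomial time, and it applies to equations as well.

**Lemma 2** (Plotkin [7], Reynolds [8]). *The equation $lg(C,D)$ subsumes $C$ and $D$. If $R$ subsumes both $C$ and $D$, then $R\succeq lg(C,D)$.*

*Proof.* The substitutions $z_{s,t}\mapsto s$ and $z_{s,t}\mapsto t$ give the first claim. If $C=R\sigma$ and $D=R\tau$, then induction on $R$ gives $lg(C,D)=R\rho$, where $x\rho=lg(x\sigma,x\tau)$ for each variable $x$. □

Call a position *heavy* unless it holds the leftmost occurrence of a variable. The *weight* of an equation is its number of heavy positions. It is positive, since the root is heavy.

**Lemma 3** (Reynolds [8]). *If $B\succeq C$ and $C\not\succeq B$, then $B$ has smaller weight than $C$.*

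*Proof.* Let $C=B\theta$. Every heavy position of $B$ is heavy in $C$, since a function symbol stays in place and a repeated variable becomes a function symbol or a repeated variable.

Since $C\not\succeq B$, the substitution $\theta$ does not map the variables of $B$ injectively to variables. So $B$ has a variable $x$ such that either $x\theta$ is not a variable, or $x\theta=y\theta$ for a variable $y$ that first occurs earlier than $x$. The position of the leftmost $x$ is then heavy in $C$ but not in $B$. □

### 3.3 Correctness and time complexity

**Theorem 1.** *EntLearn exactly identifies every terminating rewriting system $H_*$ with $m$ rules, and it proposes only terminating systems. It makes $O(mn)$ equivalence queries and $O(mn\max(n,l))$ request for hint queries, in addition to the at most $m$ subsumption queries per round of the main loop. Its running time is polynomial in $m$, $n$ and $l$. These bounds hold at every stage of the run.*

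*Proof.* Suppose that $H_*$ subsumes every entry, as it does initially. Then every $H$-step is an $H_*$-step, so $H$ is a terminating system with $\mathbf M(H)\subseteq\mathbf M(H_*)$. Hence Lemma 1 applies to the next counterexample, and the entry written in that round is again subsumed by $H_*$. These facts therefore hold throughout the run.

*There are at most $m$ entries.* Otherwise some $R\in H_*$ subsumes both the $i$-th and the $j$-th entry, with $i<j$. Let $D$ be the equation originally appended as the $j$-th entry, and let $C$ be the $i$-th entry at that moment. Entries are only ever generalized, so $R$ subsumes $C$ and $D$. By Lemma 2, $R\succeq lg(C,D)$, so $D$ would not have been appended.

*Each entry is written at most $2n+1$ times.* Its initial weight is at most $2n+1$. When $C$ is replaced by $lg(C,D)$, we have $C\not\succeq lg(C,D)$, since otherwise $C\succeq D$, contrary to Lemma 1. By Lemma 3, the weight decreases.

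Every round writes an entry. Thus the algorithm halts after at most $m(2n+1)$ rounds, and it halts only when $EQ$ answers "yes". A round makes one equivalence query, fewer than $2l+n$ queries in *Missing*, and at most $m$ further subsumption queries. Its computation consists of listing the windows of at most $l$ pairs, at most $lnm$ matchings, and at most $m$ evaluations of $lg$, all on terms of size $O(n)$. □

If the subsumption queries of the main loop are also charged as request for hint queries, the total is $O(mn\max(m,n,l))$. When $l$ is polynomially bounded in $m$ and $n$, so is the running time.

## 4 Necessity of the corrections

Below, $a,b$ are constants, $f,g,e$ are unary symbols and $h$ is binary. For a word $w\in\{f,g\}^k$, we write $w(a)$ for the corresponding nested term.

*Example 1 (the queries of the main loop must be counted).* Let $H_*=\{\,w(a)\Rightarrow b : w\in\{f,g\}^k\,\}$, and let each counterexample be a rule not yet in $H$. Then $m=2^k$, $n=k+3$ and $l=1$, and no hints are given. The $lg$ of two distinct rules contains a variable, so $H_*$ does not subsume it. The main loop, in [4] as here, therefore makes $m(m-1)/2$ subsumption queries. But $mn\max(n,l)=O(m\log^2 m)$.

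*Example 2 (the hints must be counted in $n$).* Let

$$H_*=\{\,a\Rightarrow g(f^k(b)),\quad g(f(x))\Rightarrow g(x)\,\}.$$

The equation $a\Rightarrow g(b)$ has a unique derivation, of length $k+1$. Given this counterexample, the procedure *Missing* of [4] returns the first step that $H$ does not entail. The least generalization of the steps $g(f^i(b))\Rightarrow g(f^{i-1}(b))$ with $j\le i\le k$ retains $j$ symbols $f$ on its left side, so it performs no later step. The same counterexample can thus be given $k+1$ times, although $m=2$ and its size is $4$.

*Example 3 (no other learner meets the printed time bound).* For a nonempty $S\subseteq\{f,g\}^k$, let $T_S$ be a binary tree with at most $k$ levels of symbols $h$ and with the terms $w(b)$, $w\in S$, at its leaves. The system

$$\{\,a\Rightarrow e(T_S),\quad e(h(x,y))\Rightarrow e(x),\quad e(h(x,y))\Rightarrow e(y)\,\}$$

terminates, since each step decreases the pair (number of $a$'s, size) lexicographically. It entails $a\Rightarrow e(w(b))$ exactly when $w\in S$, and then only by derivations of length at most $k+1$.

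There are $2^{2^k}-1$ choices of $S$, but only $2^{\mathrm{poly}(k)}$ hypotheses can be written within a given polynomial time bound. So for large $k$ there is an $S$ for which every such hypothesis errs on one of these equations of size $k+4$. If $n$ ignores hints, no learner therefore runs in time polynomial in the number of rules, $n$ and $l$.

## 5 Conclusion

We have reproved the exact learnability of terminating rewriting systems, with corrected bounds. Progress requires only a rule instance that the hypothesis does not subsume, and one unfolding of a counterexample supplies it. The hypothesis has at most $m$ entries, and each is generalized $O(n)$ times. We do not know whether a different polynomial time learner can avoid the quadratic dependence on $m$ in the total number of queries.
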